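# Large stationary systems of perfect integrate-and-fire inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical perfect integrate-and-fire neurons which all inhibit each other, and let $N$ grow without making the signals smaller. The noise is a spectrally positive Lévy process with independent Gaussian components, all moments are finite, and the mean reset exceeds the mean signal, so the system is stable. We show that its stationary regime is asymptotically critical. Potentials are of order $N$, and for $N^\varepsilon\le t\ll N^2$ an interspike interval exceeds $t$ with probability of order $t^{-1/2}$. In the same range, the input shared by the neurons has fluctuations of order only $t^{1/4}$, with a fractional Brownian limit. For independent noises and signals, the same holds for the total number of spikes. We also find the crossover to Brownian fluctuations at times of order $N^2$.

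## 1 Introduction

This paper concerns the stationary regime of a large neural network. In the *perfect integrate-and-fire* model, the distance of a membrane potential from its threshold moves as a Lévy process with negative drift. When the distance reaches zero, the neuron spikes and is reset. If the neuron is *inhibitory*, its spike also pushes the other potentials away from their thresholds. Stability of such networks with no noise between spikes was studied by Cottrell (1992), Fricker *et al.* (1994) and Karpelevich *et al.* (1995).

Prasolov (2018) introduced the version with Lévy noise. For identical neurons, his theorem gives stability whenever the mean reset $H$ exceeds the mean signal $w$. This condition does not involve the number of neurons. One may therefore keep $H$ and $w$ fixed and ask what the stationary network looks like as $N\to\infty$.

The spike rates found in that paper show that inhibition cancels the drift up to a term of order $1/N$. This does not yet determine the behaviour of a neuron, because the fluctuations of the inhibition could be as large as the noise. We prove that the network cancels its common fluctuations too. For $N^\varepsilon\le t\ll N^2$, the sum of common noise and common inhibition deviates from its mean by order $t^{1/4}$. As a consequence, the neurons become independent, and their interspike intervals have the tail of a driftless Brownian passage time. Gerstein and Mandelbrot (1964) proposed that law as a model for spike data. Here it appears without any tuning of parameters. We treat identical neurons, assume that all moments are finite, and obtain no asymptotics for times shorter than every power of $N$.

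Rigorous limit theorems for large networks usually take signals of order $1/N$; see Delarue *et al.* (2015), and Atar (2026) for reflected Brownian motions. That inhibition reduces fluctuations of the population activity is known from simulations and approximate theories (Mar *et al.* (1999), Spiridon and Gerstner (1999), Tetzlaff *et al.* (2012)). Kinzel (2008) found, non-rigorously, that interspike intervals remain broadly distributed in a large inhibitory network with unreliable synapses.

The closest rigorous result is due to Dembo and Tsai (2017). They consider the infinite *Atlas model*, in which the lowest of infinitely many Brownian particles receives a constant drift. They prove that, in equilibrium, the lowest particle converges after scaling to a fractional Brownian motion of index $1/4$. Our network resembles this model when viewed from a suitable moving frame. We borrow their idea of testing the empirical measure against an integrated heat kernel (see also Tang and Tsai (2018)).

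Their a priori estimates use the explicit invariant law of Pal and Pitman (2008), and no such law is available here. Moreover, the pushes and part of the noise occur at times chosen by the network itself, and we need estimates up to and beyond its relaxation time $N^2$. In place of the invariant law we use a maximum principle, which halves the error of a linear approximation each time it is applied.

Section 2 contains the model, the theorems and the statements of all lemmas. The auxiliary lemmas are proved in Section 3 and the two main lemmas in Sections 4 and 5. Section 6 derives the theorems. Computations with the heat kernel are left to the Appendix.

## 2 Model and results

Let $Z_i(t)\ge0$, $1\le i\le N$, be the distance of the $i$-th potential from its threshold. Paths are right-continuous. Between spikes,
$$dZ_i=-\nu\,dt+dL_0+dL_i,\qquad \nu>0.$$
Neuron $i$ spikes at time $s$ if $Z_i(s-)=0$. If this is the $n$-th spike of the network, then $Z_i$ is set to $\xi_n$ and every other $Z_j$ increases by $\zeta_n+\chi_{nj}$. The following assumptions hold throughout.

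* **(A1)** The processes $L_0,\dots,L_N$ are independent centred Lévy processes without negative jumps. The individual noises $L_1,\dots,L_N$ have the same law, with a non-zero Gaussian component. The common noise $L_0$ may vanish.
* **(A2)** The pairs $(\xi_n,\zeta_n)$ are i.i.d., and the $\chi_{nj}$ are i.i.d. and centred. These two families and the noises are independent. Almost surely, $\xi_n>0$ and $\zeta_n+\chi_{nj}>0$.
* **(A3)** All these laws have finite moments of every order and do not depend on $N$. Moreover, $H=\mathbb E\xi_1>w=\mathbb E\zeta_1$.

The case $\zeta_n\equiv w$ gives i.i.d. signals. The case $\chi_{nj}\equiv0$ gives one signal shared by all recipients. By (A1), simultaneous spikes have probability zero and spike times are predictable.

We use two results of Prasolov (2018), both valid under these assumptions. By his Theorem 1, the law of $Z(t)$ converges in total variation to a limit which does not depend on $Z(0)$. By his Lemma 3, the number $\eta_i(t)$ of spikes of neuron $i$ in $(0,t]$ is stochastically bounded by one plus a renewal process, whatever the initial state. In particular, $\eta(t)=\sum_i\eta_i(t)$ has all moments.

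Unless stated otherwise, the system is stationary and defined for all real times. Its law is exchangeable, by uniqueness. Put $h=H-w$, $\kappa=\operatorname{Var}\chi_{11}$ and
$$r=\frac{\nu}{w+h/N},\qquad \gamma=hr,\qquad \mu=\nu-wr=\frac\gamma N,\qquad \sigma^2=\operatorname{Var}L_1(1)+\kappa r .$$
Here $r$ is the total spike rate and $-\mu$ is the drift left after inhibition. As $N\to\infty$, the numbers $\gamma$ and $\sigma$ have positive limits $\gamma_\infty=h\nu/w$ and $\sigma_\infty$. We write $W,W_1,W_2,\dots$ for independent standard Brownian motions.

**Theorem 1.** *Assume (A1)–(A3), and let $N\to\infty$.*

*(a) For fixed $k$, the processes $N^{-1}\big(Z_i(N^2t),\,h\eta_i(N^2t)\big)$, $i\le k$, converge weakly to independent pairs $(U_i,P_i)$. Here*
$$U_i(t)=U_i(0)-\gamma_\infty t+\sigma_\infty W_i(t)+P_i(t)$$
*is a stationary reflected Brownian motion with regulator $P_i$. In particular, $Z_1(0)/N$ is asymptotically exponential with mean $\sigma_\infty^2/(2\gamma_\infty)$.*

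*(b) Let $\vartheta$ be the interspike interval of one neuron, under the Palm law of its spike train. If $T=T_N\ge N^\varepsilon$ for some $\varepsilon>0$ and $T/N^2\to0$, then*
$$\mathbb P\{\vartheta>T\}\sim\frac{H-w}{\sigma_\infty}\sqrt{\frac2{\pi T}} .$$

Our main result describes the centred input shared by all neurons,
$$I(t)=L_0(t)+\sum_{n\le\eta(t)}\zeta_n-wrt .$$
Define
$$v(t)=\frac{\sigma^2}{\gamma}\,\mathbb E\sup_{s\le t}\big(\sigma W(s)+\mu s\big),\qquad m(t)=\mathbb E\sup_{s\le t}\big(\sigma_\infty W(s)+\gamma_\infty s\big).$$
Note that $v(t)\asymp\sqrt t+t/N$.

**Theorem 2.** *Assume (A1)–(A3), and let $\varepsilon>0$.*

*(a) There is a constant $C_\varepsilon$ such that, for all $N$ and all $t\ge1$,*
$$\left|\frac{\operatorname{Var}I(t)}{v(t)}-1\right|\le \frac{C_\varepsilon N^\varepsilon}{(t\wedge N^2)^{1/4}} .$$

*(b) Let $T=T_N\ge N^\varepsilon$ and $T/N^2\to c\in[0,\infty]$. Then $I(T\,\cdot)/\sqrt{v(T)}$ converges weakly in $D[0,\infty)$ to a continuous centred Gaussian process with stationary increments. For $c=0$ it is a standard fractional Brownian motion with Hurst index $1/4$. For $c=\infty$ it is a standard Brownian motion. For $0<c<\infty$ its variance at time $t$ is $m(ct)/m(c)$.*

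If $L_0=0$ and $\zeta_n\equiv w$, then $I(t)=w(\eta(t)-rt)$. This gives the following.

**Corollary 1.** *Assume in addition that there is no common noise and that the signals are i.i.d. If $T\ge N^\varepsilon$ and $T/N^2\to0$, then*
$$\operatorname{Var}\eta(T)\sim\frac{\sigma_\infty^3}{\nu w(H-w)}\sqrt{\frac{2T}\pi},$$
*and the centred, normalised spike count converges to a fractional Brownian motion with Hurst index $1/4$.*

**Remark 1.** None of the limits depends on the common noise $L_0$. They depend on $\xi_1$ and $\zeta_1$ only through their means.

### 2.1 The moving threshold and the main lemmas

Dividing all potentials by $\sigma$, we assume from now on that $\sigma=1$. Constants $C,c>0$ do not depend on $N$.

For a random $A$ and a deterministic $B$, write $A\prec B$ or $A=O_\prec(B)$ if
$$\|A\|_p\le C_{p,\varepsilon}N^\varepsilon B\quad\text{for all }p\ge1,\ \varepsilon>0,$$
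uniformly in all other parameters. This is a moment version of the notation of Erdős *et al.* (2013). It is preserved by sums, products and maxima over polynomially many terms.

The relation $A\prec B$ implies that $|A|\le N^\varepsilon B$ *with overwhelming probability* (w.o.p.), that is, outside an event of probability $O(N^{-n})$ for every $n$. The converse holds if $A\prec N^C$ and $B\ge N^{-C}$. Since $\sup_{[n,n+1]}|F|\le\int_n^{n+1}(|F|+|F'|)$, we also have
$$F(x),\,F'(x)\prec B\ \text{ uniformly in }x\quad\Longrightarrow\quad\sup_{|x|\le N^3}|F(x)|\prec B. \tag{1}$$

If the $n$-th spike is fired by neuron $i$, put $\rho_n=\xi_n-\zeta_n-\chi_{ni}$. These variables are i.i.d. with mean $h$. Let $J_i(t)$ be the sum of $\rho_n-h$ over the spikes of neuron $i$ in $(0,t]$, and let
$$\tilde\eta(t)=\eta(t)-rt,\qquad M_0(t)=L_0(t)+\sum_{n\le\eta(t)}(\zeta_n-w),\qquad M_i(t)=L_i(t)+\sum_{n\le\eta(t)}\chi_{ni}.$$
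The processes $J_i$, $M_0$ and $M_i$ are martingales. Moreover, $M_1,\dots,M_N$ are orthogonal, with $d\langle M_i\rangle=dt+\kappa\,d\tilde\eta$. The dynamics become
$$Z_i=Y_i-b,\qquad b=-I=-M_0-w\tilde\eta,\qquad Y_i(t)=Z_i(0)-\mu t+M_i(t)+J_i(t)+h\eta_i(t). \tag{2}$$
Thus the *particles* $Y_i$ stay above the *moving threshold* $b$, and neuron $i$ spikes when $Y_i(s-)=b(s-)$. A bar denotes the average over $1\le i\le N$.

Let $g_\tau$ be the density of $W(\tau)$, and let primes denote derivatives in space. Define
$$\Psi(\tau,y)=\mathbb E\,\Psi_0\big(y-\mu\tau+W(\tau)\big),\qquad \Psi_0(y)=(1-\mu y)\mathbf 1\{y<0\},$$
and put $\phi=-\Psi'$, $\psi=\phi-\mu$ and $k(\tau)=\phi(\tau,0)$. Consider the stationary processes
$$G(t)=\frac1\gamma\sum_{i=1}^N\int_{-\infty}^t\psi\big(1+t-s,Z_i(s-)\big)\,dM_i(s),\qquad R(t)=\bar Z(t)-\frac1{2\mu}+G(t).$$

The theorems follow from two lemmas. The first identifies the mean potential, which is of order $N$, up to an error $N^\varepsilon$.

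**Lemma 1.** *We have $R(0)\prec1$.*

The second is a law of large numbers on all spatial scales. Let $\pi_*$ be the exponential law with parameter $2\mu$.

**Lemma 2.** *Let $1\le\ell\le N$. Let $f$ be supported in an interval of length $2\ell$, with $|f^{(n)}|\le C_n\ell^{-n}$ for all $n\ge0$. Then*
$$\sum_if(Z_i(0))=N\int f\,d\pi_*+O_\prec(\sqrt\ell).$$

### 2.2 Auxiliary results

The following properties of the kernel are checked in the Appendix. First,
$$\partial_\tau\Psi=\tfrac12\Psi''-\mu\Psi',\qquad \phi'(\tau,y)=-\frac y\tau g_\tau(y-\mu\tau),\qquad \Psi(\tau,0)=\frac12+\mu\int_0^\tau k. \tag{3}$$
For $|y'|\le y$,
$$\phi(\tau,y)\le\phi(\tau,y')\le k(\tau),\qquad \int_0^\infty\big(k(\tau)-\phi(\tau,y)\big)\,d\tau=y. \tag{4}$$
Further,
$$\int\phi(\tau,y)\phi(\tau',y)\,\pi_*(dy)=\mu k(\tau+\tau'),\qquad \int_0^tk=\gamma v(t). \tag{5}$$
For $1\le a\le N^2$, put $\omega_a(y)=e^{-|y|/\sqrt a}+\sqrt a/N$. Then
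$$|\partial_\tau^j\partial_y^n\Psi(\tau,y)|\le C_{jn}\,a^{-j-n/2}\omega_a(y)\qquad\text{if } j+n\ge1,\ \ a\le\tau\wedge N^2\le4a, \tag{6}$$
$$|\psi(\tau,y)|+N^2|\partial_\tau\psi(\tau,y)|\le CN^{-1}e^{-c\tau/N^2}\qquad\text{if }\tau\ge N^2,\ \ y\le\mu\tau/2. \tag{7}$$

We need three a priori bounds.

**Lemma 3.** *For every $p$, $\|Z_1(0)\|_p\le C_pN$. Also, $\mathbb E\eta(t)=rt$.*

**Lemma 4.** *Let $A(t)$ be the largest absolute value taken on $[0,t]$ by $M_0,\dots,M_N,J_1,\dots,J_N$. Then $\eta(1)\prec1$, and $A(t)\prec\sqrt t$ for $t\ge1$. For $0\le u\le s\le t$,*
$$Y_i(s)\ge Y_i(u)-\mu t-4A(t),\qquad b(s)\ge b(u)-\mu t-w-6A(t). \tag{8}$$

In particular, all processes in (2) have oscillation $O_\prec(1)$ on a unit time interval. Bounds for them at fixed times therefore extend to suprema over intervals of polynomial length. We use this without further comment.

**Lemma 5.** *Let $\Lambda(s)$ be the largest number of particles in an interval of length one at time $s$. Then $\sup_{0\le s\le1}\Lambda(s)\prec1$.*

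The next lemma explains the role of $R$. Put $\Gamma(t)=\bar M(t)+G(t)-G(0)$.

**Lemma 6.** *The process $G$ is well defined and $R(0)\prec N$. For $t\ge1$,*
$$b(t)+R(t)-R(0)=\Gamma(t)+O_\prec(1+\sqrt t/N),\qquad \Gamma(t)\prec t^{1/4}+\sqrt{t/N}. \tag{9}$$
*If $R(0)\prec K$ for a deterministic $K\in[1,N]$, then*
$$b(t)\prec K+t^{1/4}+\sqrt{t/N},\qquad \tilde\eta(t)\prec\sqrt{Kt}. \tag{10}$$

Finally, we need an approximate Itô formula. Let $B=[s_0,s_1]\subset[0,\infty)$ have length at most $a\in[1,N^2]$. Call a deterministic function $f$ on $B\times\mathbb R$ *$a$-smooth* if, for some $x$,
$$|\partial_s^j\partial_y^nf(s,y)|\le C_{jn}\,a^{-j-n/2}\omega_a(y-x)\qquad\text{whenever }j+n\ge1 .$$
Write $\Sigma_sf=\sum_if(s,Y_i(s))$.

**Lemma 7.** *If $R(0)\prec K$ with $K\in[1,N]$, and $f$ is $a$-smooth, then*
$$\begin{aligned}\Sigma_{s_1}f-\Sigma_{s_0}f={}&\int_B\Sigma_s\big(\partial_sf+\tfrac12f''-\mu f'\big)\,ds+\sum_i\int_Bf'(s,Y_i(s-))\,dM_i\\&+h\int_Bf'(s,b(s-))\,d\eta+O_\prec(\sqrt K).\end{aligned}$$

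## 3 Proofs of auxiliary results

Averaging (2) gives, for any initial state,
$$\bar Y(t)-\bar Y(0)=\bar M+\bar J+\frac hN\tilde\eta,\qquad \bar Z(t)-\bar Z(0)=\bar M+\bar J+M_0+\Big(w+\frac hN\Big)\tilde\eta. \tag{11}$$
We use the Burkholder–Rosenthal inequality (Burkholder (1973)) in its continuous-time form. For a martingale $\mathcal M$ started at zero and $p\ge2$,
$$\mathbb E\sup|\mathcal M|^p\le C_p\,\mathbb E\langle\mathcal M\rangle_\infty^{p/2}+C_p\,\mathbb E\sum|\Delta\mathcal M|^p. \tag{12}$$

### 3.1 Proof of Lemma 3

Let $p\ge2$ be even. Put $D_i=Z_i-\bar Z$, $m_n=N^{-1}\sum_iZ_i^n$ and $Q=N(1+m_{p-2})$. Then $\sum_i|D_i|^{p-2}\le CQ$. By Young's inequality, $Q\le\alpha m_{p-1}+C_\alpha N^{p-1}$ for every $\alpha>0$.

Between spikes, $D_i$ is driven by the centred process $L_i-\bar L$. By Taylor's formula, the drift of $\sum_iD_i^p$ is at most $CQ$. The drift of $m_p$ is at most $-p\nu m_{p-1}+CQ$.

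At a spike of neuron $i$, the increment of $D_j$ has mean $h(\mathbf 1\{j=i\}-1/N)$ and bounded moments. Just before the spike $D_j-D_i=Z_j\ge0$, so $D_j^{p-1}-D_i^{p-1}\ge2^{2-p}Z_j^{p-1}$. Hence the mean increment of $\sum_jD_j^p$ is at most
$$\frac{ph}N\sum_j\big(D_i^{p-1}-D_j^{p-1}\big)+CQ\le-cm_{p-1}+CQ .$$
The mean increment of $m_p$ is at most $C(1+m_{p-1})$.

Let $V=\sum_iD_i^p+\theta m_p$, with a small constant $\theta>0$. Its drift is at most $-cm_{p-1}+CN^{p-1}$, and its mean increment at a spike is at most $CN^{p-1}$. Starting from a fixed state, all moments are finite and we get
$$\mathbb EV(t)+c\int_0^t\mathbb E\,m_{p-1}(s)\,ds\le V(0)+CN^{p-1}\big(t+\mathbb E\eta(t)\big).$$
By (11), $\mathbb E\eta(t)\le Ct+C(\mathbb EV(t))^{1/p}$. The resulting multiple of $(\mathbb EV(t))^{1/p}$ is absorbed by $\mathbb EV(t)$, at the cost of a term independent of $t$. Divide by $t$ and let $t\to\infty$. Convergence to equilibrium and Fatou's lemma give $\mathbb EZ_1^{p-1}\le CN^{p-1}$ in the stationary regime. Taking stationary expectations in (11) gives $\mathbb E\tilde\eta(t)=0$. ∎

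### 3.2 Proof of Lemma 4

The first inequality in (8) is immediate from (2). So is the second, if there is no spike in $(u,s]$. Otherwise, let the last such spike be fired at time $s'$ by neuron $i$. Then
$$b(s)\ge b(s'-)-w-2A(t),\qquad b(s'-)=Y_i(s'-),\qquad Y_i(u)\ge b(u),$$
and the second inequality follows from the first.

Taking $u=0$ and $s=t=1$ gives $w\eta(1)\le C+7A(1)$. By (12),
$$\|A(t)\|_p\le C_pN^{1/p}\|t+\eta(t)\|_p^{1/2},\qquad t\ge1.$$
Since $\|\eta(1)\|_p$ is finite, it is at most $C_pN^{2/p}$. As $p$ is arbitrary, $\eta(1)\prec1$. By stationarity $\eta(t)\prec t$, and so $A(t)\prec\sqrt t$. ∎

We record a consequence. Let $F_i(s,u)$ be predictable and smooth in $u$, with
$$\sum_iF_i(s,u)^2\le q(s)(u^2+u^4)\quad\text{for all }u.$$
Let $\mathcal M$ be $\sum_i\int\partial_uF_i(s,0)\,dM_i^c$ plus the compensated sum of the jumps $\sum_iF_i(s,\Delta M_i(s))$, where $M_i^c$ is the continuous part of $M_i$. For $F_i$ linear in $u$ this is an ordinary stochastic integral. We have
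$$\langle\mathcal M\rangle_\infty\le C\int q\,(ds+d\eta),\qquad \mathbb E\sum|\Delta\mathcal M|^p\le C_p\,\mathbb E\int q^{p/2}\,(ds+d\eta). \tag{13}$$
At a spike, the second bound uses Rosenthal's inequality for the independent variables $F_i(s,\chi_{ni})$. Together with (12) and $\eta(1)\prec1$, this gives
$$\sup_{n<s\le n+1}q(s)\prec q_n\ \text{ uniformly in }n\quad\Longrightarrow\quad\sup|\mathcal M|\prec\Big(\sum_nq_n\Big)^{1/2}. \tag{14}$$

### 3.3 Proof of Lemma 5

Suppose that $\Lambda(0)\prec\Lambda_0$ for a deterministic $\Lambda_0\ge1$. This is true for $\Lambda_0=N$. Particles move by $O_\prec(1)$ in unit time, so $\sup_{s\le1}\Lambda(s)\prec\Lambda_0$ as well. It suffices to deduce $\Lambda(0)\prec\sqrt{\Lambda_0}$ and iterate.

Let $t=N^2$. Fix integers $x$ and $n_*\ge0$, and for $n\le n_*$ put
$$f_n(s,y)=\mathbb E\,g_1\Big(y-x-\mu(t-s)+L_1(t-s)+\sum_{j=1}^{n_*-n}\chi_{j1}\Big).$$
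With $\tau=1+t-s$, this is a mixture of translates of a Gaussian density with variance at least $c\tau$. Therefore
$$f_n\le C\tau^{-1/2},\qquad |f_n'|\le C\tau^{-1},\qquad \sup_u\sum_if_n'(s,Y_i(s)+u)^2\le C\Lambda(s)\tau^{-3/2}.$$

As long as $\eta(s)\le n_*$, the process $\sum_if_{\eta(s)}(s,Y_i(s))$ is the sum of its initial value, a martingale, and the effect of the jumps $\rho_n$. The initial value is at most $CN/\sqrt t=C$. The martingale is $O_\prec(\sqrt{\Lambda_0})$ by (14). A jump $\rho_n$ contributes at most $C|\rho_n|/\tau$, and these contributions sum to $O_\prec(1)$.

On $\{\eta(t)=n_*\}$, the final value is $\sum_ig_1(Y_i(t)-x)$. With overwhelming probability, $\eta(t)$ and all $|Y_i(t)|$ are below $N^3$. Taking the maximum over $|x|,n_*\le N^3$ gives $\Lambda(t)\prec\sqrt{\Lambda_0}$. ∎

We will use Lemma 5 through the bounds
$$\omega_a\le2,\qquad \sup_x\sum_i\omega_a(Y_i(s)-x)\le C\Lambda(s)\sqrt a. \tag{15}$$

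### 3.4 Proof of Lemma 6

For every fixed $n$ and all $\tau\ge1$,
$$\sup_{0\le s\le1}\ \sup_{\tau'\ge\tau}\ \sum_i\Big(\psi(\tau',Z_i(s))^2+\tau'^2\,\partial_\tau\psi(\tau',Z_i(s))^2\Big)\prec\tau^{-1/2}\min(1,N^2/\tau)^n. \tag{16}$$
For $\tau'\le N^2$ this follows from (6) and (15). For $\tau'\ge N^2$ it follows from (6), (7) and the bound $\mathbf 1\{Z_i>\mu\tau'/2\}\le(2Z_i/\mu\tau')^{n+3}$, since $\max_iZ_i\prec N$.

By (14), $G$ is well defined and $G(0)\prec\sqrt N$. Hence $R(0)\prec N$. Similarly,
$$G(t)-G(0)\prec\Big(\int_1^{1+t}\tau^{-1/2}d\tau+\int_1^\infty\min(\tau^{-1/2},t^2\tau^{-5/2})\,d\tau\Big)^{1/2}\le Ct^{1/4}.$$
Also $\bar M(t)\prec\sqrt{t/N}$ and $\bar J(t)\prec\sqrt t/N$. The second identity in (11) and Lemma 3 give $\tilde\eta(t)\prec N+\sqrt t$. The first identity then gives
$$\bar Y(t)-\bar Y(0)=\bar M(t)+O_\prec(1+\sqrt t/N). \tag{17}$$
Since $b=\bar Y-\bar Z$, we obtain (9), and hence the first part of (10). By (2), $\tilde\eta(t)\prec K+\sqrt t$. Combining this with $\tilde\eta(t)\prec t$ gives the second part. ∎

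### 3.5 Proof of Lemma 7

View a spike of neuron $i$ as two moves: first every $Y_j$ moves by $\chi_{nj}$, and then $Y_i$ moves by $\rho_n$. The second move changes $\Sigma f$ by
$$hf'(s,b(s-))+(\rho_n-h)f'(s,b(s-))+O\big((\rho_n^2+\chi_{ni}^2)/a\big).$$
There are $O_\prec(a)$ spikes in $B$, and $|f'|\le Ca^{-1/2}$. So the middle terms form a martingale of size $O_\prec(1)$, and the last terms sum to $O_\prec(1)$.

Apply Itô's formula to the remaining motion. Its martingale part differs from $\sum_i\int f'\,dM_i$ by a martingale of the form in (13), with
$$F_i(s,u)=f(s,Y_i+u)-f(s,Y_i)-uf'(s,Y_i),\qquad Y_i=Y_i(s-).$$
By (15) we may take $q=C\Lambda a^{-3/2}$, so the difference is $O_\prec(1)$. By third-order Taylor expansion and (15), the Itô correction equals
$$\frac12\int_B\Sigma_{s-}f''\,(ds+\kappa\,d\tilde\eta)+\int_BO(\Lambda/a)\,(ds+d\eta).$$
Thus the stated formula holds with the extra term $\frac\kappa2\int\Sigma_{s-}f''\,d\tilde\eta$ and an error $O_\prec(1)$, simultaneously on all subintervals of $B$.

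It remains to bound the extra term. Let $\Phi(s)=\Sigma_s(af'')$, so that $\Phi\prec\sqrt a$. The function $af''$ is again $a$-smooth. The formula just obtained, with (14) and (15), shows that $\Phi$ has oscillation
$$O_\prec\big(ua^{-1/2}+\sqrt u\,a^{-1/4}+1\big)=O_\prec(\sqrt u)$$
on intervals of length $u\in[1,2a]$.

As in the construction of Young's integral, approximate $\Phi$ by step functions on nested grids of mesh $u=1,2,4,\dots$, ending with a constant. The difference of two consecutive approximations takes $O(a/u)$ values of size $O_\prec(\sqrt u)$. By (10), each is multiplied by an increment of $\tilde\eta$ of size $O_\prec(\sqrt{Ku})$. So each of the $O(\log N)$ levels contributes $O_\prec(a\sqrt K)$ to $\int_B\Phi(s-)\,d\tilde\eta$. The constant contributes the same, and the error of the finest approximation contributes $O_\prec(a)$. Dividing by $a$ completes the proof. ∎

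For deterministic integrands, integration by parts is enough. If $|F|\le Ca^{-1/2}$ and $|\partial_sF|\le Ca^{-3/2}$ on $B$, then
$$\Big|\int_BF\,d\tilde\eta\Big|\le Ca^{-1/2}\operatorname{osc}_B\tilde\eta\prec\sqrt K. \tag{18}$$

## 4 Proof of Lemma 1

Assume that $R(0)\prec K$ with $1\le K\le N$. We show that $R(0)\prec K^{3/4}$. Starting from $K=N$ and iterating then proves the lemma.

Fix a small $\delta>0$, and put $\lambda=N^\delta$ and $S=\lceil\lambda^2N^2\rceil$. In this section, $A\lesssim B$ means $A\le\lambda^CB$ for large $N$, where $C$ does not depend on $\delta$ or $K$.

**Part 1: an integral identity.** We claim that, w.o.p., for all integers $t\in[S,N^3]$ and all $|z|\le2\lambda K$,
$$\sum_i\Psi(1,Z_i(t)-z)=\gamma\big(z-R(t)\big)+h\int_{t-S}^t\Big(k(\tau)-\phi\big(\tau,b(s-)-x\big)\Big)\,d\eta(s)+\mathcal E. \tag{19}$$
Here $\tau=1+t-s$, $x=b(t)+z$ and $|\mathcal E|\lesssim\sqrt K$.

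By stationarity, take $t=S$. Split $[0,S]$ into $O(\lambda^2)$ *blocks*. A block of scale $a\le N^2$ is an interval of length at most $a$ on which $a\le\tau\wedge N^2\le2a$.

By (6), the function $\Psi(\tau,y-x)$ and its $x$-derivative are $a$-smooth on such a block. So by (1), the error in Lemma 7 is bounded simultaneously for all $|x|\le N^3$, and we may substitute our random $x$. The drift vanishes by (3). Up to an error $\lesssim\sqrt K$, the left-hand side of (19) therefore equals
$$\sum_i\Psi(1+S,Y_i(0)-x)-\sum_i\int_0^S\phi(\tau,Y_i(s-)-x)\,dM_i-h\int_0^S\phi(\tau,b(s-)-x)\,d\eta. \tag{20}$$
The stochastic integral is computed for deterministic $x$ and then evaluated at the random one.

Consider the first term. With overwhelming probability, $\max_i|Y_i(0)-x|\le C\lambda N\le\mu S/2$. On this range, (7) shows that $\Psi(1+S,y)=\Psi(1+S,0)-\mu y$, up to an error smaller than every power of $1/N$. By (3) and (18), the first term is
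$$\frac{\gamma}{2\mu}+h\int_0^Sk(\tau)\,d\eta-\gamma\big(\bar Y(0)-x\big),$$
up to an error $\lesssim\sqrt K$.

In the stochastic integral, write $\phi=\mu+\psi$. The constant gives $\gamma\bar M(S)$. For a block $B$ of scale $a$ with left end $s_0$, put
$$\mathcal N(x)=\sum_i\int_B\psi(\tau,Y_i(s-)-x)\,dM_i .$$
By (14), (15) and (1), $\sup|\mathcal N|\prec a^{1/4}$ and $\sup|\mathcal N'|\prec a^{-1/4}$ over $|x|\le N^3$. By (10), $x-b(s_0)\prec\lambda(K+a^{1/4})$. Hence
$$\mathcal N(x)-\mathcal N(b(s_0))\prec\lambda\min\big(a^{1/4},\,1+Ka^{-1/4}\big)\le2\lambda\sqrt K .$$

The value $b(s_0)$ is known at the start of the block, so it may be inserted into the integrand. Replacing it there by $b(s-)$ changes the integral by a martingale with
$$q\prec a^{-1/2}\min\big(1,(K+a^{1/4})^2/a\big).$$
By (14), this martingale is $O_\prec(\sqrt K)$. After the replacement, the sum over blocks is $\gamma G(S)$, except for the contribution of negative times, which is negligible by (16).

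Substitute these expressions into (20). By (17), $\bar Y(0)+\bar M(S)-x=\bar Z(S)-z+O_\prec(\lambda)$. This gives (19).

**Part 2: a maximum principle.** For integer $t$, put $b^*(t)=b(t)+R(t)$. By Lemmas 4–6, the following hold w.o.p. for all integers $t$ and reals $s$ with $0\le s\le t\le N^3$ and $t-s\le S$. As before, $\tau=1+t-s$.

* We have $|R(t)|\le\lambda K$, $\Lambda(t)\le\lambda$ and $\eta(t+1)-\eta(t)\le\lambda$.
* We have $|b(s)+R(\lfloor s\rfloor)-b^*(t)|\le\lambda^2\tau^{1/4}$, and the same with $b(s-)$ in place of $b(s)$.
* On $[s,t]$, the oscillation of $\tilde\eta$ is at most $\lambda\sqrt{K\tau}$, and those of $M_0$, $M_i$ and $J_i$ are at most $\lambda\sqrt\tau$.

The rest of the argument is deterministic, on the event where these bounds and (19) hold.

Take $z=0$ in (19). The left-hand side is at most $C\Lambda(t)$, and the integral is non-negative by (4). Hence $R\ge-e$ at integer times in $[S,N^3]$, for a number $0\le e\lesssim\sqrt K$.

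Now suppose that $-e\le R\le D$ at all integer times in $[t-S,t]$, where $0\le D\le\lambda K$. Take $z=R(t)-D/2$, so that $x=b^*(t)-D/2$ lies in the middle of the range allowed for the threshold. With $y=D/2+e$, we have
$$|b(s-)-x|\le y+\lambda^2\tau^{1/4}.$$
For $0\le y'\le y+\lambda^2\tau^{1/4}$, formulas (3) and (6) give
$$|\phi'(\tau,y')|\lesssim\min\big((K+\tau^{1/4})\tau^{-3/2},\ \tau^{-1}\big)\lesssim\sqrt K\,\tau^{-5/4}.$$
By the inequality in (4), the integrand in (19) is therefore at most $k(\tau)-\phi(\tau,y)$ plus a term $\lesssim\sqrt K/\tau$. The integral of that term is $\lesssim\sqrt K$.

By (18) and the identity in (4), $h\int(k(\tau)-\phi(\tau,y))\,d\eta$ is at most $\gamma y$ plus an error $\lesssim\sqrt K$. On the other hand, $\gamma(z-R(t))=-\gamma D/2$. The terms containing $D$ cancel. Since $\Psi\ge0$, and $\Psi(1,\cdot)\ge1/2$ on the negative half-line, we conclude that
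$$\#\{i:\ Y_i(t)\le b^*(t)-D/2\}\le\lambda^{C_0}\sqrt K. \tag{21}$$
The constant $C_0$ does not depend on $D$ or $t$.

**Part 3: the threshold catches up.** Let $u=\lceil\lambda^{C_1}K^{3/2}\rceil$ with $C_1=2C_0+6$. For small $\delta$ we have $u\le N^2$, so $\mu u\le C\sqrt u$. Suppose that $t+u\le N^3$.

There are at least $ru/2$ spikes in $(t,t+u]$. Comparing (2) just before the first and the last spike of one neuron, we see that it fires at most
$$1+h^{-1}\big(\operatorname{osc}_{[t,t+u]}b+\mu u+C\lambda\sqrt u\big)\le C\lambda^2(K+\sqrt u)$$
times. Hence the number of distinct neurons that fire is at least
$$c\lambda^{-2}\min(u/K,\sqrt u)>\lambda^{C_0}\sqrt K .$$

By (21), one of these neurons has $Y_i(t)>b^*(t)-D/2$. At its spike the threshold equals $Y_i$. Applying both parts of (8) gives
$$b(t+u)\ge b^*(t)-D/2-C\lambda\sqrt u .$$
Since $|b^*(t+u)-b^*(t)|\le C\lambda^2u^{1/4}$, we obtain
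$$R(t+u)\le D/2+\lambda^{C_2}K^{3/4},$$
where $C_2$ does not depend on $D$ or $t$.

Thus a bound $R\le D$ at the integers of $[t_0,N^3]$, with $t_0\ge S$, yields $R\le D/2+\lambda^{C_2}K^{3/4}$ at the integers of $[t_0+2S,N^3]$. Start with $D=\lambda K$ and repeat $\lceil2\log_2N\rceil$ times, always keeping the smaller bound. This uses $O(S\log N)=o(N^3)$ units of time. We get $|R(N^3)|\lesssim K^{3/4}$ w.o.p. As $\delta$ is arbitrary and $R$ is stationary, $R(0)\prec K^{3/4}$. ∎

## 5 Proof of Lemma 2

We may now use (10), (18) and Lemma 7 with $K=1$. Keep $\lambda$ and $S$ as above. We may assume that the support of $f$ meets $[0,\infty)$. Put
$$F(\tau,y)=\mathbb Ef\big(y-\mu\tau+W(\tau)\big),\qquad \tau=S-s.$$
Split $[0,S]$ into $O(\lambda^2)$ blocks, with $\ell^2+\tau$ in place of $\tau$ in the definition of the scale. On a block of scale $a\ge\ell^2$, the function $F(\tau,y-x)$ is $\alpha=\ell/\sqrt a$ times an $a$-smooth function.

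Apply Lemma 7, use (1), and take $x=b(S)$. The drift vanishes. On each block, the stochastic integral is $O_\prec(\alpha a^{1/4})$ and the remainder is $O_\prec(\alpha)$. By (10), replacing $F'(\tau,b(s-)-x)$ by $F'(\tau,0)$ in the spike integral costs $O_\prec(\lambda\alpha a^{1/4})$. By (18), then replacing $d\eta$ by $r\,ds$ costs $O_\prec(\alpha)$. Since $\alpha a^{1/4}\le\sqrt\ell$,
$$\sum_if(Z_i(S))=\sum_iF\big(S,Y_i(0)-b(S)\big)+\gamma\int_0^SF'(\tau,0)\,d\tau+O_\prec(\lambda^3\sqrt\ell).$$

We have $Y_i(0)-b(S)\prec N$, whereas $\mu S\asymp\lambda^2N$ and $\sqrt S\asymp\lambda N$. By Gaussian tail bounds, the first sum is negligible and the integral may be extended to infinity. The Green function of $W(\tau)-\mu\tau$ is $\mu^{-1}e^{-2\mu\max(y,0)}$. Therefore
$$\gamma\int_0^\infty F'(\tau,0)\,d\tau=N\int f'(y)e^{-2\mu\max(y,0)}\,dy=N\int f\,d\pi_* .$$
Since $\delta$ is arbitrary, the lemma follows. ∎

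## 6 Proofs of the theorems

### 6.1 Proof of Theorem 2

By Lemma 1 and (9),
$$I(t)=-\Gamma(t)+O_\prec(1+\sqrt t/N),\qquad \Gamma(t)=\frac1\gamma\sum_i\int u_t(s,Z_i(s-))\,dM_i(s), \tag{22}$$
where
$$u_t(s,y)=\phi(1+t-s,y)\mathbf 1\{s\le t\}-\phi(1-s,y)\mathbf 1\{s\le0\}.$$
Thus $\Gamma(t)$ is the final value of a martingale with total bracket
$$\mathcal V(t)=\gamma^{-2}\int\sum_iu_t(s,Z_i(s-))^2\,(ds+\kappa\,d\tilde\eta).$$
We claim that
$$\mathcal V(t)=v(t)+O_\prec\big(t^{1/4}+tN^{-3/2}\big). \tag{23}$$

Lemma 2 extends, with error $O_\prec(a^{1/4})$, to functions satisfying $|f^{(n)}|\le C_na^{-n/2}\omega_a$ for all $n\ge0$. Indeed, use a partition of unity of mesh $\sqrt a$ on $[0,\lambda N]$. The sizes of the pieces sum to $O(\lambda)$, and the rest of the half-line is negligible by Lemma 3.

Let $P(s,y)=\phi(\tau,y)\phi(\tau+t',y)$, where $t'\ge0$ and $\tau$ is a constant minus $s$. On a block $B$ of scale $a$, the extension applies to $aP$, by (6). It holds simultaneously for all $s\in B$, because $\sum_iaP(s,Z_i(s))$ has oscillation $O_\prec(1)$ in unit time. Together with (18), this gives
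$$\int_B\sum_iP(s,Z_i(s-))\,(ds+\kappa\,d\tilde\eta)=N\int_B\int P\,d\pi_*\,ds+O_\prec(a^{1/4}).$$

We apply this in three ranges.

* For $-t\le s\le t$, expand $u_t^2$ into such products. The errors sum to $O_\prec(t^{1/4}+tN^{-3/2})$.
* For $-S\le s<-t$, the difference $u_t$ satisfies the bounds of $\phi(1-s,\cdot)$ with an extra factor $\min(1,t/a)$. The same argument gives an error $O_\prec(t^{1/4})$ on each block.
* For $s<-\max(S,t)$, the random and deterministic integrals are both negligible, by (16), (6) and (7).

By (5) and $k(\infty)=\mu$, the main term equals
$$\frac1\gamma\int_1^{1+t}k(2\tau)\,d\tau+\frac1\gamma\int_1^\infty\big(k(2\tau+2t)-2k(2\tau+t)+k(2\tau)\big)\,d\tau=\frac1\gamma\int_2^{2+t}k=v(t)+O(1).$$
This proves (23). Since $\mathbb EI(t)=0$ and $\mathbb E\Gamma(t)^2=\mathbb E\mathcal V(t)$, part (a) follows from (22) and (23).

For part (b), the bounds (13), (15) and (16) show that the jumps of the martingale in (22) satisfy
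$$\mathbb E\sum|\Delta|^p\prec1+tN^{-p/2}\le C\,t^{-1}v(t)^{p/2},\qquad p\ge4. \tag{24}$$
The integrand of $\Gamma(t')-\Gamma(t)$ is a time shift of that of $\Gamma(t'-t)$. Hence (23) and polarisation determine the mutual brackets as well.

A martingale whose total bracket converges in probability to a constant, and whose jumps satisfy Lyapunov's condition, has an asymptotically normal final value (Liptser and Shiryaev (1989), Chapter 5). Applying this to linear combinations gives Gaussian finite-dimensional limits with stationary increments and variance function $\lim v(Tt)/v(T)$. By Brownian scaling, this limit is $\sqrt t$ for $c=0$, $m(ct)/m(c)$ for $0<c<\infty$, and $t$ for $c=\infty$.

For tightness, let $t_0=N^{\varepsilon/10}$. By (12) and (22)–(24), $\|I(t)\|_p\le C_p\sqrt{v(t)}$ for $t\ge t_0$. Also $v(Tu)\le C\sqrt u\,v(T)$ for $u\le1$. Kolmogorov's criterion gives tightness of the rescaled linear interpolation of $I$ on the grid $t_0\mathbb Z$.

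The oscillation of $I$ on one cell of this grid is $O_\prec(t_0)$, so its $L^p$ norm is at most $C_pT^{1/5}$. There are $O(T)$ cells, and $\sqrt{v(T)}\ge cT^{1/4}$. Taking $p>20$ shows that the rescaled interpolation error tends to zero in probability, uniformly on compact sets. ∎

### 6.2 Proof of Theorem 1

Put $M_i^\circ(s)=L_i(s)+\sum_{n\le rs}\chi_{ni}$ for $s\ge0$. These processes are independent of each other and of $Z(0)$. Under diffusive scaling they converge to standard Brownian motions. By (10) with $K=1$, for $1\le T\le CN^2$,
$$\sup_{s\le T}\big(|b(s)|+|M_i(s)-M_i^\circ(s)|\big)\prec T^{1/4}. \tag{25}$$

**(a)** By Lemma 2, the empirical law of the $Z_i(0)/N$ converges in probability to the exponential law with parameter $2\gamma_\infty$. By exchangeability, any $k$ coordinates are asymptotically independent with this law (Sznitman (1991), Proposition 2.2).

Let $X_i^*=Z_i-h\eta_i$. Doob's inequality gives $\mathbb E\sup_{s\le N^2t}J_i(s)^2\le C\,\mathbb E\eta_i(N^2t)=O(N)$. So by (2) and (25), the processes $X_i^*(N^2t)/N$ converge jointly to $U_i(0)-\gamma_\infty t+W_i(t)$. Since $Z_i\ge0$, and $Z_i$ vanishes just before each of its spikes,
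$$0\le h\eta_i(t)-\sup_{s\le t}\big(-X_i^*(s)\big)^+\le h .$$
Continuity of the one-dimensional reflection map finishes the proof.

**(b)** Let $\Xi=\sup_{s\le T}(\mu s-M_1^\circ(s))$, and fix $\alpha>0$. By (2) and (25), w.o.p. neuron 1 fires in $(0,T]$ if $Z_1(0)\le\Xi-\alpha\sqrt T$, and does not fire if $Z_1(0)>\Xi+\alpha\sqrt T$.

By Lemma 2,
$$NT^{-1/2}\,\mathbb P\{Z_1(0)\le y\sqrt T\}\to2\gamma_\infty y,\qquad y>0,$$
and the left-hand side is at most $C(1+y)$. The variable $\Xi/\sqrt T$ is independent of $Z_1(0)$, is bounded in $L^2$, and converges weakly to $|W(1)|$. Letting $\alpha\to0$, we obtain
$$N\,\mathbb P\{\eta_1(T)\ge1\}\sim2\gamma_\infty\sqrt{2T/\pi}.$$

The spike train of neuron 1 has intensity $r/N$. By the Palm inversion formula, the left-hand side equals $r\int_0^T\mathbb P\{\vartheta>s\}\,ds$. Hence
$$\int_0^T\mathbb P\{\vartheta>s\}\,ds\sim2h\sqrt{2T/\pi}.$$
The same holds with $(1\pm\alpha)T$ in place of $T$. Subtracting, using monotonicity of the integrand, and letting $\alpha\to0$ gives $\mathbb P\{\vartheta>T\}\sim h\sqrt{2/(\pi T)}$. Undoing the normalisation $\sigma=1$ gives the statement. ∎

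## Appendix

### Proof of (3)–(7)

The function $\Psi$ solves the equation in (3) by its definition. Differentiation gives
$$\phi(\tau,y)=g_\tau(y-\mu\tau)+\mu\,\mathbb P\{W(\tau)>y-\mu\tau\},$$
and then the formula for $\phi'$. As $\phi'(\tau,0)=0$, we have $\partial_\tau\Psi(\tau,0)=\mu k(\tau)$. Since $\Psi(0+,0)=1/2$, this proves (3).

The function $\phi(\tau,\cdot)$ increases on the negative half-line and decreases on the positive one. Moreover, $|\phi'(\tau,-y)|\le|\phi'(\tau,y)|$ for $y>0$. This gives the inequalities in (4). For $y>0$, the function $-\phi'(\cdot,y)$ is the density of the passage time of $W(\tau)+\mu\tau$ to the level $y$. Its integral is one, which gives the identity in (4).

For $y\ge0$, $2\phi(\tau,y)$ is the transition density from $y$ to $0$ of reflected Brownian motion with drift $-\mu$ (Harrison (1985)). That process is reversible with respect to $\pi_*$. The Chapman–Kolmogorov equation now gives the first identity in (5). Next, $k(\tau)=\tau^{-1}\mathbb E(W(\tau)+\mu\tau)^+$. So the second identity is the Kac–Spitzer formula for the expected maximum.

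If $\tau\le N^2$, then $\mu\le C\tau^{-1/2}$. Gaussian bounds give
$$|\phi|\le Ca^{-1/2}e^{-|y|/\sqrt a}+\mu,\qquad |\partial_y^n\phi|\le C_na^{-(n+1)/2}e^{-|y|/\sqrt a}\quad(n\ge1).$$
If $\tau\ge N^2$, they give $|\partial_y^n\phi|\le C_nN^{-n-1}$, while $\omega_a\ge1/2$. Time derivatives reduce to space derivatives by (3). This proves (6). Finally,
$$\psi(\tau,y)=g_\tau(y-\mu\tau)-\mu\,\mathbb P\{W(\tau)\le y-\mu\tau\},$$
and (7) follows from Gaussian tail bounds, because $y-\mu\tau\le-\mu\tau/2$. ∎

## References

Atar, R. (2026). High-dimensional limits for reflected Brownian motion in the orthant. arXiv:2605.01958.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.

Cottrell, M. (1992). Mathematical analysis of a neural network with inhibitory coupling. *Stochastic Process. Appl.* 40.

Delarue, F., Inglis, J., Rubenthaler, S. and Tanré, E. (2015). Particle systems with a singular mean-field self-excitation. Application to neuronal networks. *Stochastic Process. Appl.* 125.

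Dembo, A. and Tsai, L.-C. (2017). Equilibrium fluctuation of the Atlas model. *Ann. Probab.* 45.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14.

Fricker, C., Robert, P., Saada, E. and Tibi, D. (1994). Analysis of some networks with interaction. *Ann. Appl. Probab.* 4.

Gerstein, G. L. and Mandelbrot, B. (1964). Random walk models for the spike activity of a single neuron. *Biophys. J.* 4.

Harrison, J. M. (1985). *Brownian Motion and Stochastic Flow Systems.* Wiley.

Karpelevich, F. I., Malyshev, V. A. and Rybko, A. N. (1995). Stochastic evolution of neural networks. *Markov Process. Related Fields* 1.

Kinzel, W. (2008). On the stationary state of a network of inhibitory spiking neurons. *J. Comput. Neurosci.* 24.

Liptser, R. S. and Shiryaev, A. N. (1989). *Theory of Martingales.* Kluwer.

Mar, D. J., Chow, C. C., Gerstner, W., Adams, R. W. and Collins, J. J. (1999). Noise shaping in populations of coupled model neurons. *Proc. Natl. Acad. Sci. USA* 96.

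Pal, S. and Pitman, J. (2008). One-dimensional Brownian particle systems with rank-dependent drifts. *Ann. Appl. Probab.* 18.

Prasolov, T. (2018). Stochastic stability of a system of perfect integrate-and-fire inhibitory neurons. arXiv:1809.08878.

Spiridon, M. and Gerstner, W. (1999). Noise spectrum and signal transmission through a population of spiking neurons. *Network: Comput. Neural Syst.* 10.

Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.* 1464. Springer.

Tang, W. and Tsai, L.-C. (2018). Optimal surviving strategy for drifted Brownian motions with absorption. *Ann. Probab.* 46.

Tetzlaff, T., Helias, M., Einevoll, G. T. and Diesmann, M. (2012). Decorrelation of neural-network activity by inhibitory feedback. *PLoS Comput. Biol.* 8.
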